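# To Each Her Own Coin: The Multiplicative Cost of Non-Identical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Kenthapadi, McSherry, Mironov and Naor generate privacy noise in shares by evaluating a circuit that turns fair bits into biased coins. For $n$ coins with different public biases and $d$ bits of precision, their circuits perform on the order of $nd$ multiplications. We show that when linear operations are free, $O(n+d+\sqrt{nd}\log^2(n+d))$ multiplications and fair bits suffice for statistical distance $2^{-d}$. This holds over every finite field, including GF(2), and is optimal in the worst case whenever $n\ge d\log^4 d$ or $d\ge n\log^4 n$. When all Boolean gates are counted, the optimum is $\Theta(nd/\log(nd))$, provided $\min(n,d)\ge\log^3(n+d)$.

We also show where amortization stops. Over every sufficiently large prime field there are $n$ sets of size $T$ such that a circuit drawing one element from each needs $\Omega(n\sqrt T)$ multiplications and fair bits, which is the cost of drawing them separately. For $n$ draws from a single set the bound is $\Omega(\sqrt{nT})$. Both bounds exceed what parameter counting gives by a factor of $\sqrt n$.

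## 1 Introduction

A private statistic can be released without a trusted server if the data holders generate the noise jointly, so that none of them learns it. Dwork et al. [7] reduce this task, for exponential noise, to flipping biased coins inside a secure computation. In the clear, a coin of any bias takes two fair bits on average. A circuit cannot stop early, and so seems to need $d$ steps per coin to reach precision $2^{-d}$. Two cases are treated in [7]. For coins of a common bias, its Section 4.3 amortizes the random bits, and Champion, shelat and Ullman [5] later reduced the secure work to $O(\log(d+\log n))$ gates per coin. For coins of different biases, its Section 4.4 uses $O(n\log(n+d))$ random bits and $\Theta(nd\log(n+d))$ gates, and still runs a $d$-bit comparator for every coin. We know of no later bound for this second case that saves more than logarithmic factors over $nd$ multiplications.

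Different biases arise when participants choose their own privacy levels, or when queries have their own noise scales. The biases then carry $nd$ bits of information, all of which the circuit must store. However, with linear secret sharing, additions and multiplications by public constants need no interaction. We place the $nd$ bits in the linear part of the circuit, and pay only to retrieve the few digits that a given execution needs.

**Structure of the Sampler** (for $d<n$)

1. **Split:** Write each coin as the OR of a *coarse* coin, whose bias takes one of $\sqrt n$ values, and a *rare* coin, whose bias is $O(1/\sqrt n)$.
2. **Shrink:** Produce the coarse coins exactly from $O(n^{0.9})$ other coins, by repeatedly trading four equal coins for three unequal ones.
3. **Throw Darts:** Produce the rare coins from $O(\sqrt n+d)$ darts, each thrown at a random position and kept with a probability that depends on the position.
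4. **Look Up:** Settle each remaining coin by reading one binary digit of its bias, at a geometrically distributed depth. Reads at similar depths are answered together.
5. **Scatter:** Expand the list of kept darts into a vector of length $n$.

The result (Theorem 1) is a constant amortized number of multiplications and fair bits per coin once $n\ge d\log^4d$, even if no two biases agree. In that range it also improves on [5] for equal biases. At the other extreme, $d/\log^4d$ different coins cost no more than one, up to a constant factor. Theorem 2 gives the matching lower bound. Theorem 4 shows that the total gate count in [7] can be lowered by a factor of order $\log^2(n+d)$ and no more, when $\min(n,d)\ge\log^3(n+d)$.

One may hope that batching helps as much for noise with many possible values. Our second main result (Theorem 3) rules this out over sufficiently large prime fields. The classical argument of Paterson and Stockmeyer [12] counts the constants in a circuit, and cannot show that the cost of using a fixed table grows with the number of uses. We differentiate the circuit with respect to its constants, as in Baur and Strassen [3], and observe that the gradient has rank one. We then count linearly independent products. Counts of this kind appear in Shoup and Smolensky [14], in Raz [13], and, for linear batch codes, in Li and Wootters [11]. To our knowledge the combination, and the resulting direct-sum theorem, are new.

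Related questions have been studied for other resources. Khodabandeh and Shinkar [9] and Zhong [17] prove that low-degree polynomials cannot sample coins of bias $1/3$. In quantum compilation, T gates play the role of multiplications. There Gosset, Kothari and Wu [8] implement $O(\log d)$ different rotations for the price of one, and Zhang et al. [16] make the cost of precision additive. These results do not provide classical circuits.

Section 2 fixes the model and collects tools. Section 3 treats coins, and Section 4 treats many-valued noise. Section 5 gives variations and applications.

## 2 Algebraic and Other Tools

**Model of Computation.** A *circuit* over a field $F$ receives independent fair bits, regarded as elements $0,1\in F$. It may form affine combinations with public coefficients, and it may multiply two computed values. Its *cost* is the number of multiplications plus the number of fair bits. Over GF(2), multiplications are AND gates and XOR gates are free. Over any field, a Boolean gate of fan-in two costs at most one multiplication.

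A circuit has *error* $\eta$ if its output is within statistical distance $\eta$ of the target distribution. A *$p$-coin* equals 1 with probability $p$. As in [7], the circuit may depend on the biases. Our lower bounds concern circuits, and do not cover protocols that open intermediate values. Logarithms are to base 2, and all implied constants are absolute.

We use three known facts.

- **Sorting** [1]. Sorting $m$ records of $b$ bits takes $O(mb\log 2m)$ Boolean gates.
- **Extension fields** ([6]; see [2] for constants uniform in $F$). If $F$ is finite and $K$ is its extension of degree $k$, a multiplication in $K$ takes $O(k)$ multiplications in $F$. Since $K$-linear maps are $F$-linear, they remain free.
- **Polynomials** [4, Chapters 2 and 3]. Let $|K|$ be at least a suitable constant times $m$. Then $O(m)$ multiplications in $K$ suffice to multiply two polynomials of degree at most $m$, to invert modulo $X^m$ a series with constant term 1, or to reduce a polynomial of degree at most $2m$ modulo a monic polynomial of degree $m$. With a product tree, $O(m\log 2m)$ suffice to multiply $m$ linear factors, to put $m$ fractions $z_i/(1-x_iX)$ over a common denominator, or to evaluate a polynomial of degree less than $m$ at $m$ points. No divisions are needed.

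If $|K|\ge3^b$, we can greedily choose $\gamma_1,\dots,\gamma_b\in K$ with distinct subset sums. An address $a\in\{0,1\}^b$ is then mapped, injectively and for free, to $x(a)=\sum_ia_i\gamma_i$.

The next two lemmas combine these tools in standard ways.

### 2.1 Reading Many Entries

**Lemma 1.** *Let $F$ be finite and $T$ a power of two, and fix a public table of $T$ elements of $F$. The entries at $m$ addresses, given in binary, can be computed at cost $O(k(\sqrt{mT}+m\log2m))$, where $k=\log(T+m)$. If $F$ is sufficiently large in terms of $T$ and $m$, the factor $k$ can be dropped.*

*Proof.* Take an extension $K$ of degree $O(k)$ that is large enough for the tools above, or $K=F$ if $F$ is already large enough. Let $P\in K[X]$, of degree less than $T$, interpolate the table at the points $x(a)$. Given the addresses, compute $Q=\prod_i(X-x(a_i))$. It suffices to find $P\bmod Q$ and evaluate it at the $m$ points.

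We follow the baby-step, giant-step method of [12]. Put $c=\lceil\sqrt{T/m}\rceil$ and write
$$P=\sum_{0\le u,v<c}P_{uv}(X)\,X^{m(u+cv)},\qquad \deg P_{uv}<m .$$
Compute $y_u=X^{mu}\bmod Q$ for $u\le c$. The unreduced polynomials $H_v=\sum_uP_{uv}y_u$ are free, because the $P_{uv}$ are public. Reduce each $H_v$ modulo $Q$, and compute $\sum_vH_vy_c^v\bmod Q$ by Horner's rule. These steps use $O(cm)=O(\sqrt{mT}+m)$ multiplications in $K$. □

### 2.2 Writing Many Entries

**Lemma 2.** *Let $F$ be finite and $n$ a power of two. Given addresses $a_1,\dots,a_m\in[n]$ and bits $y_1,\dots,y_m$, the vector $\sum_iy_ie_{a_i}\in F^n$ can be computed at cost $O(n+m\log^2(n+m))$. Here $e_a$ is the $a$th unit vector.*

*Proof.* Choose a sufficiently large power of two $k=\Theta(\log(n+m))$, and identify $F^k$ with a field $K$. Cut the output into $\nu=\lceil n/k\rceil$ blocks $Z_\beta\in K$. Address $a_i$ names a block $\beta_i$ and an offset. With $O(k)$ gates, form the element $z_i\in K$ that has $y_i$ at this offset and zeros elsewhere. Then
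$$\sum_i\frac{z_i}{1-x(\beta_i)X}=\sum_{t\ge0}X^t\sum_\beta Z_\beta\,x(\beta)^t .$$
The first $\nu$ coefficients of the left side take $O(m\log2m+\nu)$ multiplications in $K$. They are the image of $(Z_\beta)$ under a public invertible Vandermonde matrix, so the blocks can be recovered for free. □

## 3 Generating Coins of Unequal Bias

Write a bias in binary as $p=\sum_{g\ge1}p[g]2^{-g}$. Call $G$ *geometric* if $\Pr[G=g]=2^{-g}$ for $g\ge1$. It is well known that $p[G]$ is then a $p$-coin (cf. [10]). So $n$ coins amount to $n$ reads from a table of about $nd$ digits. Applying Lemma 1 directly would cost about $n\sqrt d$. We do better because the deep digits, which make up most of the table, are seldom read.

**Theorem 1.** *Let $F$ be a finite field, let $n,d\ge1$, and let $p_1,\dots,p_n\in[0,1]$. There is a circuit over $F$ of cost*
$$O\big(n+d+\sqrt{nd}\,\log^2(n+d)\big)$$
*that generates independent coins of biases $p_1,\dots,p_n$ with error $2^{-d}$. In particular, the cost is $O(n+d)$ if $n\ge d\log^4d$ or $d\ge n\log^4n$.*

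### 3.1 Coins at Secret Addresses

**Lemma 3.** *Fix public biases $p_1,\dots,p_B$ and integers $m,d\ge1$, and put $\ell=\log(B+m+d)$. There is a circuit of cost*
$$O\big(d+\ell^2\sqrt{(B+m)(m+d)}\big)$$
*that, given any addresses $a_1,\dots,a_m\in[B]$ as additional inputs, generates independent coins of biases $p_{a_1},\dots,p_{a_m}$ with error $2^{-d}$.*

*Proof.* Let $D=3(m+d)$. A geometric variable satisfies $E[(4/3)^G]=2$. Hence, for independent geometric variables,
$$\Pr[G_1+\dots+G_m>D]\le2^m(3/4)^D\le2^{-d}.\tag{1}$$
The circuit will output $p_{a_1}[G_1],\dots,p_{a_m}[G_m]$ whenever $\sum_iG_i\le D$.

*Generating the depths.* Let $w$ be a power of two in $[\ell^2,2\ell^2)$, and consider an infinite sequence of random $w$-bit words. Define $G_i$ by starting at a fresh word and counting bits up to and including the first 1. These variables are independent and geometric. If their sum is at most $D$, they use only the first $W=m+\lceil D/w\rceil$ words, and the circuit draws only these.

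For each word, $O(w)$ gates determine whether it is nonzero and locate its first 1. Sorting the resulting $W$ records brings the first $m$ nonzero words to the front, in order. Each $G_i$ is then obtained from two consecutive records with $O(\ell)$ gates. The cost is $O(W\ell^2)=O(m\ell^2+d)$.

*Reading the digits.* Sort the records $(G_i,a_i,i)$ by decreasing $G_i$. For each power of two $s\le D$, the records with $s\le G_i<2s$ lie among the first
$$m_s=\min(m,\lfloor D/s\rfloor).$$
Apply Lemma 1 to these $m_s$ records. The table consists of the digits $p_a[g]$ with $s\le g<2s$, addressed by $(a,\,g\bmod s)$. Padded with zeros, it has at most $2Bs$ entries. Multiply each answer by the indicator of $s\le G_i<2s$, add over $s$, and sort back by $i$.

There are $O(\ell)$ values of $s$. Since $sm_s\le D$ and $m_s\le\sqrt{mD/s}$, the reads cost
$$O\Big(\sum_s\big(\ell\sqrt{Bsm_s}+\ell^2m_s\big)\Big)=O\big(\ell^2\sqrt{BD}+\ell^2\sqrt{mD}\big).$$
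The two sorts cost $O(m\ell^2)$. □

With $B=m=n$ and $a_i=i$, this proves Theorem 1 for $d\ge n$. For $d<n$, we must still remove the factor $\ell^2$ paid for each coin.

### 3.2 Four Coins from Three

**Lemma 4.** *For every $p$, four independent $p$-coins can be generated exactly from three independent coins, whose biases depend only on $p$, using $O(1)$ fair bits and Boolean gates.*

*Proof.* By complementing, assume $p\le1/2$. Let $a=\lfloor32p\rfloor/32$ and $b=(p-a)/(1-a)<1/16$. A $p$-coin is the OR of an $a$-coin, which takes five fair bits, and an independent $b$-coin. So it suffices to generate four $b$-coins.

Put $t=b/(1-b)$ and $\sigma=b^2+(1-b)^2$. Take coins $c_0,c_1,c_2$ of biases $b$, $b^2/\sigma$ and $16b\sigma\le1$. The first two have odds $t$ and $t^2$. As in the bitwise generation of exponential noise in [7], the number $J=c_0+2c_1$ satisfies
$$\Pr[J=j]=t^j(1-b)^3/\sigma,\qquad 0\le j\le3 .$$
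Draw $u\in\{0,1\}^4$ uniformly. Output $u$ if $c_2=1$ and $u$ has weight $J+1$, and output $0000$ otherwise. A given string of weight $k\ge1$ is output with probability
$$16b\sigma\cdot\frac1{16}\cdot\frac{t^{k-1}(1-b)^3}{\sigma}=b^k(1-b)^{4-k}.$$
All nonzero strings have the correct probability, and therefore so does $0000$. □

### 3.3 The Full Circuit

*Proof of Theorem 1.* It remains to treat $d<n$. Pad with coins of bias 0 so that $n=4^r$, and put $h=\sqrt n$ and $\ell=\log(n+d)$. By complementing, assume that every $p_j\le1/2$. Define
$$b_j=\frac{\lfloor hp_j\rfloor}{h},\qquad \lambda_j=\ln\frac{1-b_j}{1-p_j}\le\frac{p_j-b_j}{1-p_j}\le\frac2h .$$
A $p_j$-coin is the OR of a coarse coin of bias $b_j$ and an independent rare coin of bias $1-e^{-\lambda_j}$.

*Coarse coins.* Keep a list of independent coins still to be generated. Initially it holds $n$ coins with at most $h$ distinct biases. In each round, group coins of equal bias in fours, set aside the at most three left over for each bias, and replace each group by the three coins of Lemma 4.

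After $i$ rounds the list has at most $(3/4)^in$ coins and at most $3^ih$ distinct biases. Stop after $\lfloor r/2\rfloor$ rounds. The applications of Lemma 4 cost $O(n)$ in total. The number of coins remaining or set aside is $O(3^{r/2}h)=O(n^{0.9})$. Lemma 3 generates them at cost
$$O\big(d+\ell^2n^{0.9}+\ell^2\sqrt{nd}\big)=O\big(n+\ell^2\sqrt{nd}\big).$$

*Rare coins.* Throw $Y$ darts, where $Y$ is Poisson with mean $2h$. Each dart receives a uniform address $a\in[n]$ and is kept with probability $h\lambda_a/2\le1$. The numbers of kept darts at the different addresses are independent Poisson variables with means $\lambda_1,\dots,\lambda_n$. Thus the indicators of the addresses that hold a kept dart are exactly the rare coins.

Let $m=4h+d$. Then $\Pr[Y>m]\le E[2^Y]2^{-m}=e^{2h}2^{-m}\le2^{-d}$, so the circuit provides for only $m$ darts. It proceeds as follows.

1. Generate independent coins of biases $\Pr[Y\ge i\mid Y\ge i-1]$, for $i\le m$, by Lemma 3. Their prefix products are jointly distributed as the indicators of $Y\ge i$.
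2. Draw $m$ uniform addresses. Use Lemma 3, with $B=n$, to flip the coins that decide which darts are kept.
3. Let $y_i$ indicate that dart $i$ was both thrown and kept. Sort the darts by address and then by $y_i$, and clear $y_i$ in all but the last record of each address.
4. Apply Lemma 2.

Since $m=O(\sqrt n+d)$ and $d<n$, the cost is $O(n+\ell^2n^{3/4}+\ell^2\sqrt{nd})=O(n+\ell^2\sqrt{nd})$.

The three uses of Lemma 3 and the truncation of $Y$ each contribute error at most $2^{-d}$. Running the construction with $d+2$ in place of $d$ completes the proof. □

### 3.4 Optimality

**Theorem 2.** *Let $d\ge3$. Over any field, generating $n$ independent $1/3$-coins with error $2^{-d}$ costs $\Omega(n+d)$. Over GF(2) it takes at least $\max(d-3,\ n/40-5)$ multiplications, even if fair bits are free.*

*Proof.* With $R$ fair bits, all probabilities are multiples of $2^{-R}$. Hence $2^{-R}/3\le2^{-d}$. There are also at most $2^R$ possible outputs, so $2^R(2/3)^n\ge7/8$. These two inequalities give the first claim.

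Now consider a circuit over GF(2) with $M$ multiplications and output $X$. Reveal the left operand of each multiplication in turn. This partitions the inputs into affine subspaces of codimension at most $M$, on each of which the circuit is affine. So $\Pr[X_1=1]$ is a multiple of $2^{-M-1}$, which forces $M\ge d-3$.

The vectors $u$ for which $u\cdot X$ is an affine function of the input form a space of dimension $k\ge n-M$. Under the target distribution, every nonempty parity equals 1 with probability in $[1/3,1/2]$. Hence, for nonzero $u$ in this space, $u\cdot X$ is nonconstant and therefore uniform. It follows that $k$ linear functions of $X$ are jointly uniform, so no output has probability above $2^{-k}$.

By Markov's inequality, $X$ has weight at most $0.4n$ with probability at least $1/6-1/8=1/24$. There are at most $2^{0.975n}$ such strings. Thus $k\le0.975n+5$. □

## 4 Generating Many-Valued Noise

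We now let the *values* of the noise be arbitrary, and make the probabilities as simple as possible. Let $\kappa$ divide $n$, and let $A_1,\dots,A_\kappa\subset F$ be public sets of $T$ elements each. The task is to output $n$ independent uniform draws, $n/\kappa$ from each set, in a fixed order.

Suppose $T$ is a power of two and $F$ is large. Applying Lemma 1 to each set, with random addresses, solves the task exactly at cost
$$O\big(\sqrt{\kappa nT}+n\log(Tn/\kappa)\big).\tag{2}$$
A circuit of cost $N\ge n$ has $O(N^2)$ constants, so counting parameters gives only $N=\Omega(\sqrt{\kappa T})$. We show that the first term of (2) is nevertheless necessary.

**Theorem 3.** *Let $T\ge4$ and let $\kappa$ divide $n$. For every prime $q$ that is sufficiently large in terms of $n$ and $T$, there are $T$-element sets $A_1,\dots,A_\kappa\subset\mathrm{GF}(q)$ for which every circuit solving this task with error $1/2$ has cost at least $\sqrt{\kappa nT}/12$.*

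For $T$ a power of two, this matches (2) when $\kappa=n$, and also whenever $n/\kappa\le T/\log^2T$. The case $\kappa=n$ says that batching saves at most a constant factor. The case $\kappa=1$ says that the term $\sqrt{mT}$ in Lemma 1 cannot be improved over large prime fields.

### 4.1 Differentiating a Circuit

We first work in characteristic zero. A *derivation* of a field is an additive map $\partial$ satisfying $\partial(xy)=x\,\partial y+y\,\partial x$. It vanishes on the rationals.

If $v_1,\dots,v_\tau$ are algebraically independent over $\mathbb Q$, the field has derivations $\partial_1,\dots,\partial_\tau$ with $\partial_tv_t=1$ and $\partial_tv_{t'}=0$ for $t'\ne t$. To obtain them, complete the $v_t$ to a transcendence basis and take partial derivatives. In characteristic zero, derivations extend through algebraic extensions.

**Lemma 5.** *Let $F$ have characteristic zero, and let $v_1,\dots,v_\tau\in F$ be algebraically independent over $\mathbb Q$. Let $\mathcal P$ be a set of vectors $\mu\in\mathbb Z_{\ge0}^\tau$ with $\sum_t\mu_t=n$. Suppose a circuit over $F$ has $R$ inputs, $M$ multiplications and one output, and that for each $\mu\in\mathcal P$ it outputs $\sum_t\mu_tv_t$ on some rational input. Then $N=R+M$ satisfies*
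$$2N+n\ \ge\ \frac ne\,|\mathcal P|^{1/(2n)} .$$

*Proof.* Fix a rational input. Let $b\in F^{N+1}$ list the constant 1, the inputs, and the results of the multiplications, in order. The $2M$ operands and the output are linear forms in $b$. Their coefficients make up a $(2M+1)\times(N+1)$ matrix $\Theta$ that does not depend on the input. For a derivation $\partial$, let $\partial\Theta$ be the entrywise derivative, and put $z=(\partial\Theta)b$.

We claim that each $\partial b_k$ is a linear combination of the entries of $z$, with coefficients that do not depend on $\partial$. For the constant and the inputs, $\partial b_k=0$. Otherwise $b_k=LL'$ is a product of two operands. The operand $L=\sum_{j<k}\Theta_{\rho j}b_j$ given by row $\rho$ has derivative
$$\partial L=z_\rho+\sum_{j<k}\Theta_{\rho j}\,\partial b_j ,$$
and similarly for $L'$. Since $\partial b_k=L\,\partial L'+L'\,\partial L$, the claim follows by induction.

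The same computation applies to the output row. So there is a vector $a\in F^{2M+1}$, depending on the input but not on $\partial$, with
$$\partial(\text{output})=a^{\mathsf T}(\partial\Theta)\,b .\tag{3}$$

Define bilinear forms $Q_t(\mathbf a,\mathbf b)=\mathbf a^{\mathsf T}(\partial_t\Theta)\mathbf b$ in vectors of indeterminates $\mathbf a,\mathbf b$. By (3), for each $\mu\in\mathcal P$ there is a point $(a_\mu,b_\mu)$ at which $Q_t=\mu_t$ for all $t$ simultaneously. At all these points the form $Q_0=\frac1n\sum_{t\ge1}Q_t$ equals 1. Set
$$\Phi_\mu=\prod_{t=1}^\tau\ \prod_{c=0}^{\mu_t-1}(Q_t-cQ_0).$$
At $(a_\mu,b_\mu)$ this equals $\prod_t\mu_t!\ne0$. For any other $\mu'\in\mathcal P$, some $t$ has $\mu'_t<\mu_t$, so $\Phi_\mu$ vanishes at $(a_{\mu'},b_{\mu'})$. The polynomials $\Phi_\mu$ are therefore linearly independent.

Each $\Phi_\mu$ is homogeneous of degree $n$ in $\mathbf a$ and of degree $n$ in $\mathbf b$. Counting monomials gives
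$$|\mathcal P|\le\binom{2M+n}{n}\binom{N+n}{n}\le\Big(\frac{e(2N+n)}{n}\Big)^{2n}.\qquad\square$$

### 4.2 Returning to Finite Fields

*Proof of Theorem 3.* A list of $\tau=\kappa T$ distinct field elements specifies the sets $A_1,\dots,A_\kappa$, and hence $T^n$ legal output tuples. Call the list *easy* if some circuit of cost less than $\sqrt{\kappa nT}/12$ outputs at least half of these tuples as its input ranges over all bit strings. A circuit with error $1/2$ must output at least half of them. It therefore suffices to find a list that is not easy.

First, in characteristic zero, no algebraically independent list is easy. Suppose a circuit of cost $N$ outputs at least $T^n/2\ge2^n$ legal tuples. Then it has at least $n$ input bits, so $N\ge n$. Add up its outputs, which is free. A legal tuple yields $\sum_t\mu_tv_t$, where $\mu_t$ counts the occurrences of $v_t$. At most $((n/\kappa)!)^\kappa\le(n/\kappa)^n$ tuples share the same $\mu$. So Lemma 5 applies with $|\mathcal P|\ge\frac12(\kappa T/n)^n$, and gives
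$$3N\ \ge\ 2N+n\ \ge\ \frac{\sqrt{\kappa nT}}{e\sqrt2}\ >\ \frac{\sqrt{\kappa nT}}4 .$$

Next, for fixed $n,\kappa,T$, the statement "every list of $\tau$ distinct elements is easy" is a first-order sentence in the language of fields. Indeed, there are finitely many choices for the numbers of inputs and multiplications, for the index tuples that are output, and for the bit strings producing them. For each choice, one asserts the existence of constants satisfying finitely many polynomial equations.

Suppose the sentence held in $\mathrm{GF}(q)$ for infinitely many primes $q$. Add constant symbols $v_1,\dots,v_\tau$, and the axioms $f(v_1,\dots,v_\tau)\ne0$ for all nonzero integer polynomials $f$. Any finitely many of these axioms can be satisfied in every sufficiently large prime field. By compactness, the sentence holds in a field of characteristic zero that contains an algebraically independent list. This contradicts the first step. □

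The argument gives no explicit threshold for $q$, and says nothing about small fields.

## 5 Generalizations

### 5.1 Counting All Gates

We return to coins, and now charge for every Boolean gate of fan-in two, as [7] does.

**Theorem 4.** *Let $\ell=\log(n+d)$ and suppose $\min(n,d)\ge\ell^3$. In the worst case over the biases, the number of gates needed to generate $n$ independent coins with error $2^{-d}$ is $\Theta(nd/\log(nd))$. The upper bound uses $O(n+d)$ fair bits.*

*Proof.* We may assume that $n+d$ is large. Consider the $2^{n(d-2)}$ bias vectors whose entries are multiples of $2^{2-d}$ in $[0,1)$. Their distributions are at pairwise distance at least $4\cdot2^{-d}$, so they need different circuits. There are $2^{O((S+n)\log(S+n))}$ circuits with $S$ gates and $n$ outputs. Hence $S+n=\Omega(nd/\log(nd))$, and the term $n$ is negligible because $d\ge\ell^3$.

For the upper bound we use Uhlig's theorem [15]: any Boolean function of $b$ bits can be evaluated on $2^{o(b/\log b)}$ separate inputs with $O(2^b/b)$ gates in total.

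Draw $3(n+d)$ bits, locate the first $n$ ones by sorting, and let $G_1,\dots,G_n$ be the successive gaps. By (1), this fails with probability at most $2^{-d}$. Put $s=\lceil d/\ell\rceil\ge2\log n$. For each $j$, a multiplexer of $O(s)$ gates returns $p_j[G_j]$ whenever $G_j\le s$.

Let $J=\lceil2\ell\rceil$. The probability that at least $J$ of the $G_j$ exceed $s$ is at most $(n2^{-s})^J\le2^{-d}$. The probability that some $G_j$ exceeds $2d$ is at most $n2^{-2d}\le2^{-d}$. Sort the $J$ largest depths to the front, evaluate $(j,g)\mapsto p_j[g]$ on them by Uhlig's theorem with $b=\log(nd)+O(1)$, and sort back.

The multiplexers and Uhlig's circuit take $O(nd/\ell)$ gates. The sorts take $O((n+d)\ell^2)=O(nd/\ell)$. Using $d+2$ in place of $d$ gives the stated error. □

### 5.2 When the Biases Are Secret

Theorem 1 needs the biases to be public. Suppose instead that they are inputs of $d-2$ binary digits each, to a circuit over GF(2) with $M$ multiplications and error $2^{-d}$. The digits enter only through $2M+n$ linear forms, one for each operand and each output. If $2M+n<n(d-2)$, two different bias vectors agree on all these forms and so produce the same distribution. This is impossible, since their targets are at distance at least $4\cdot2^{-d}$. Hence $M\ge n(d-3)/2$, and separate comparators are optimal up to a constant factor for $d\ge4$.

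### 5.3 Individual Noise Scales

Suppose answer $j$, for $j\le n$, is to receive integer noise with $\Pr[x]\propto e^{-|x|/R_j}$, where the scales $R_j\ge1$ are public and arbitrary. This noise is the difference of two independent one-sided variables. By [7], the binary digits of each are independent coins, digit $i$ having bias $1/(1+e^{2^i/R_j})$.

Keep $k_j=\lceil\log(R_j(d+\log n+2))\rceil$ digits of each variable. The total truncation error is at most $2n\,e^{-(d+\log n+2)}\le2^{-d-1}$. With $L=\sum_jk_j$, Theorem 1 then gives all the noise with error $2^{-d}$ at cost
$$O\big(L+d+\sqrt{Ld}\log^2(L+d)\big).$$
This is constant per output bit once $L\ge d\log^4d$. If ideal noise gives $\epsilon$-differential privacy, the generated noise gives $(\epsilon,(1+e^\epsilon)2^{-d})$-differential privacy.

### 5.4 Beyond Sampling

Lemma 5 also applies to evaluation. Let $f_1,\dots,f_\kappa\in\mathbb C[x]$ have degree $T-1$, with all $\kappa T$ coefficients algebraically independent over $\mathbb Q$. Their values at $1,\dots,T$ are then algebraically independent too. Consider a division-free circuit computing $\sum_{i\le n}f_{c(i)}(x_i)$, where each polynomial is used $n/\kappa$ times. Lemma 5, with $R=n$ and $|\mathcal P|\ge(\kappa T/n)^n$, shows that it needs at least
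$$\frac{\sqrt{\kappa nT}}{2e}-\frac{3n}2$$
nonscalar multiplications. For $\kappa=n$ and $T$ above an absolute constant, evaluating each term separately by the method of [12] is therefore optimal up to a constant factor.

## 6 Summary of Results

When linear operations are free, the cost of precision can be shared among coins even if their public biases are unrelated. The worst-case cost is $\Theta(n+d)$ when $n\ge d\log^4d$ or $d\ge n\log^4n$. Between these ranges our bounds differ by a factor of at most $O(\log^2(n+d))$, which we have not closed. We have not optimized depth, and the constants inherited from [1] and [6] are large.

The cost of many arbitrary values cannot be shared in this way. Over sufficiently large prime fields, and for $T$ a power of two, drawing from $n$ different sets of size $T$ costs $\Theta(n\sqrt T)$ in the worst case. Whether a similar direct-sum theorem holds for tables over GF(2) remains open.

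## References

1. M. Ajtai, J. Komlós, and E. Szemerédi. An $O(n\log n)$ sorting network. In *STOC*, 1983.
2. S. Ballet, J. Chaumine, J. Pieltant, M. Rambaud, H. Randriambololona, and R. Rolland. On the tensor rank of multiplication in finite extensions of finite fields and related issues in algebraic geometry. *Russian Mathematical Surveys*, 76, 2021.
3. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.
4. P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
5. J. Champion, a. shelat, and J. Ullman. Securely sampling biased coins with applications to differential privacy. In *CCS*, 2019.
6. D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. *Journal of Complexity*, 4, 1988.
7. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.
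8. D. Gosset, R. Kothari, and K. Wu. Quantum state preparation with optimal T-count. arXiv:2411.04790.
9. M. M. Khodabandeh and I. Shinkar. On sampling lower bounds for polynomials. arXiv:2605.00995.
10. D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, 1976.
11. R. Li and M. Wootters. Improved batch code lower bounds. In *ISIT*, 2022.
12. M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2, 1973.
13. R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 6, 2010.
14. V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. In *FOCS*, 1991.
15. D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes*, 15, 1974.
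16. C. Zhang, X. Tan, R. Kothari, D. Gosset, and C. Gidney. Quantum circuit compilation with constant overhead. arXiv:2609.39092.
17. Y. Zhong. Exponential sampling lower bounds for polynomial sources. arXiv:2609.06371.
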